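\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tM}{\tilde{M}}

\title{Successive Passive Projection Algorithm \\ for Robust Blind Source Separation \\ under Unknown Nonlinear Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pure-pixel algorithms for blind source separation are known to be robust to noise when the mixing is linear or linear-quadratic. We show that the mixing model does not have to be known. Each data point may be generated by its own unknown nonlinear law, with interactions of all orders, provided this law is passive (it creates no energy). If no source is a passive mixture of the others, which is necessary, then the sources and their number can be recovered in polynomial time. The noise tolerance and the error are optimal up to factors depending only on the largest reflectance. Our algorithm follows the successive nonnegative projection algorithm (SNPA), but projects onto the set of all passive mixtures of the extracted columns. Nevanlinna--Pick interpolation turns this projection into a semidefinite program. For the narrower class of polynomial laws with nonnegative coefficients, we show that the corresponding problem takes quasi-polynomial time, with an exponent that is exact under the strong exponential time hypothesis.
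\end{abstract}

\section{Introduction}

Blind source separation is the problem of recovering $r$ sources, the columns of a matrix $W \in \mathbb{R}^{m \times r}$, from $n$ mixtures, the columns of a matrix $M \in \mathbb{R}^{m \times n}$. In a hyperspectral image, the sources are the reflectance spectra of the materials over $m$ bands, and the mixtures are the pixels. For linear mixtures, the problem can be solved in polynomial time, even with noise, if every source appears by itself among the data \cite{AGKM12}. This is the separability, or pure-pixel, assumption.

Real mixtures are often nonlinear, because light meets several materials before it reaches the sensor. Many models have been proposed to describe this; see the survey \cite{D14}. The right one depends on the geometry inside the pixel, which is not observed and changes from one pixel to the next. We therefore ask whether the sources can be recovered, provably and efficiently, without choosing a model.

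\subsection{Near-Separable Nonlinear Mixtures} \label{model}

The geometry of a pixel does not depend on the wavelength. Hence the $i$th pixel applies one function $\varphi_i$, its mixing law, to every row of $W$:
\[
M(l,i) = \varphi_i\big(W(l,1), \dots, W(l,r)\big), \qquad 1 \leq l \leq m .
\]
We write this as $M(:,i) = \varphi_i(W)$. (This point of view was used in \cite{CRH13} when $W$ is known.) An arbitrary function can fit any column, so the laws must be restricted. Our restriction is conservation of energy.

\paragraph{Definition (Passive Law)} Let $\mathbb{D}$ be the open unit disc. A function $\varphi$ on $\mathbb{D}^k$ is passive if, for some integer $N$ and some $k_1, \dots, k_N \in \{1,\dots,k\}$,
\begin{equation} \label{passive}
\varphi(z) = b^T Z (I - GZ)^{-1} c, \qquad Z = \diag(z_{k_1}, \dots, z_{k_N}),
\end{equation}
where $U = \left( \begin{smallmatrix} 0 & b^T \\ c & G \end{smallmatrix} \right) \in \mathbb{R}^{(N+1) \times (N+1)}$ is a contraction, that is, has spectral norm at most one.

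\medskip

Equivalently, $y = \varphi(z) u$ solves
\begin{equation} \label{network}
(y, q) = U (u, p), \qquad p = Zq .
\end{equation}
A signal $u$ enters a network of $N$ scatterers. The $i$th scatterer is made of material $k_i$: it receives $q_i$ and sends back $p_i = z_{k_i} q_i$. The matrix $U$ routes the signals without amplifying them, and $y$ is what comes out. Neither $N$ nor $U$ is restricted further. Passive laws and their limits include the following (see Appendix~\ref{appA}).
\begin{itemize}
\item Every power series without constant term whose coefficients have absolute values summing to at most one. This covers the linear model, the linear-quadratic model of \cite{KGD21}, the multilinear model of \cite{HS16} with interaction probability in $[0,1)$, and any probability distribution on light paths of any length.
\item The effective conductance of any resistor network, after the change of variable $z = (1-\sigma)/(1+\sigma)$. This is the discrete model of a composite with arbitrary microstructure \cite{Mi02}.
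\end{itemize}

\noindent \textbf{Near-Separable Passive Mixtures:} Given $\tM$ whose $i$th column is a noisy copy of $\varphi_i(W)$, where the $\varphi_i$'s are unknown passive laws among which are the $r$ coordinate functions, find $r$ and find $r$ columns of $\tM$ close to those of $W$.

\subsection{Successive Nonnegative Projection Algorithm}

The successive projection algorithm is robust for linear mixtures when $W$ has full column rank \cite{GV14, BG24}. Gillis \cite{G14} removed the rank condition with the successive nonnegative projection algorithm (SNPA). With the Euclidean norm, SNPA repeatedly extracts the column farthest from the convex hull of the origin and the columns already extracted.

\begin{theorem}[\cite{G14}] \label{thsnpa}
Consider a near-separable linear mixture with noise of Euclidean norm at most $\epsilon$ per column. Let $\beta(W) > 0$ be the residual separation parameter of \cite{G14}, and let $\kappa_\beta = \max_j \|W(:,j)\|_2 / \beta(W)$. If $\epsilon \leq \mathcal{O}(\beta(W)/\kappa_\beta^3)$, then SNPA recovers $W$ with error $\mathcal{O}(\epsilon \kappa_\beta^3)$.
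\end{theorem}

Algorithms based on linear programming need only the weaker, and necessary, condition that no source lies in the convex hull of the others \cite{AGKM12, AGM12, GL14}. The one in \cite[Th.~2.7]{AGM12} tolerates noise proportional to the corresponding margin.

The closest work to ours is by Kervazo, Gillis and Dobigeon \cite{KGD21}, who treat linear-quadratic mixtures. They add the pairwise products of the columns to the convex hull, and prove robustness of the resulting extensions of SNPA (under additional conditions) and of the algorithm of \cite{AGKM12}. This approach lists the products explicitly, and their number grows exponentially with the order. We know of no earlier polynomial-time guarantee for mixtures of unbounded order with unknown, pixel-dependent laws.

Our starting point is that the analysis of SNPA does not rest on linear independence. It rests on the fact that a mixture of mixtures is a mixture \cite[Lemma~1]{G14}. Passive laws have the same property.

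\subsection{Contribution and Outline of the Paper}

Let the entries of $W$ be at most $\rho < 1$ in absolute value, and let $K(W)$ be the largest of these absolute values. Let $\alpha_{\cP}(W)$ be the smallest distance between a source and the passive mixtures of the other sources. Distances and the noise level $\epsilon$ are measured entrywise. Our results are as follows.

\begin{itemize}
\item We introduce the successive passive projection algorithm (SPPA, Section~\ref{sppasec}) and prove the following.
\begin{quote}
\textbf{Theorems~\ref{main} and~\ref{polytime}.} Let $\tM$ be a near-separable passive mixture with $\epsilon \leq \mathcal{O}(\alpha_{\cP}(W))$. Given $\tM$, $\rho$ and $\epsilon$, SPPA runs in polynomial time and extracts exactly $r$ columns. They equal the sources, up to sign, with error $\mathcal{O}\big(\epsilon K(W)/\alpha_{\cP}(W)\big)$. Every column of $\tM$ is within $\mathcal{O}(\epsilon)$ of a passive mixture of them.
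\end{quote}
The constants depend only on $\rho$. For nonnegative data there is no sign ambiguity. The robustness analysis (Section~\ref{rob}) holds for every class of bounded analytic laws that is closed under composition.

\item The noise tolerance and the error on the sources are optimal up to these constants (Section~\ref{optsec}). The margin $\alpha_{\cP}(W)$ is positive when each source has a distinctive spectral feature, and, with high probability, for randomly perturbed sources with enough bands (Section~\ref{marginsec}). The matrix $W$ may be rank deficient.

\item Narrowing the class makes the problem harder (Section~\ref{choice}). For polynomial laws with nonnegative coefficients, under the corresponding weaker margin condition, the problem can be solved in time $n^{\log(1/\epsilon)/\log(1/\rho)}$ up to polynomial factors. Reducing this exponent by any constant factor would refute the strong exponential time hypothesis.
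\end{itemize}

Two ingredients are borrowed. The screening step of SPPA adapts the robust loners of \cite{AGKM12} and the weight-based neighborhoods of \cite{AGM12}. The semidefinite program is a regularized form of Agler's interpolation theorem \cite{Ag90, BT98, AM02}. What is new is the use of this interpolation theory for source separation, and the stability estimate (Lemma~\ref{feedback}) that replaces separating hyperplanes in the analysis.

\subsection{Notations}

We write $\|\cdot\|$ for the largest absolute value of an entry of a vector or matrix, and $\|\cdot\|_2$ for the Euclidean norm. The columns of $W$ are $w_j$, those of $\tM$ are $x_i$, and $W_{-j}$ is $W$ without its $j$th column. The entrywise product is $\circ$, the all-one vector is $\mathbf{1}$, and $e_i$ is the $i$th unit vector. Throughout, $0 < \rho < 1$, $\gamma = 1-\rho$ and $K(W) = \|W\|$.

\section{Successive Passive Projection Algorithm} \label{sppasec}

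A \emph{law} in $k$ variables is a holomorphic function $\varphi$ on $\mathbb{D}^k$ with real Taylor coefficients, $|\varphi| \leq 1$ and $\varphi(0) = 0$. Its \emph{weights} are the numbers $a_j(\varphi) = \partial_j \varphi(0)$. They play the role of the abundances of the linear model.

A \emph{mixing class} $\cF$ is a family of laws, in any number of variables, that contains the zero functions and the coordinate functions and is closed under composition. That is, if $\psi \in \cF$ has $n$ variables and $\varphi_1, \dots, \varphi_n \in \cF$ have $k$ variables, then $\psi(\varphi_1, \dots, \varphi_n) \in \cF$. We use three mixing classes, $\cL \subset \cM \subset \cP$:
\begin{itemize}
\item $\cL$, the linear functions with nonnegative coefficients summing to at most one;
\item $\cM$, the polynomials without constant term and with nonnegative coefficients summing to at most one;
\item $\cP$, the passive laws (see Appendix~\ref{appA}).
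\end{itemize}
The residual of a vector $x$ with respect to a matrix $B$ is
\[
d(x,B) = \inf_{\varphi \in \cF} \|x - \varphi(B)\| ,
\]
with $d(x,B) = \|x\|$ if $B$ has no columns. The algorithm uses two constants,
\[
\delta = \frac{2\epsilon}{\gamma} \qquad \text{and} \qquad \theta = \frac{\gamma^3}{320},
\]
and two subroutines. The first returns a number $\tilde{d}(x,B)$ within $\delta$ of $d(x,B)$. The second decides whether an index $i$ \emph{carries} an index $l$, meaning that $x_l$ can be explained with almost all the weight on $x_i$. It may answer in any way that respects two rules.
\begin{enumerate}
\item[(T1)] If some $\psi \in \cF$ has $\|x_l - \psi(\tM)\| \leq \delta$ and $|a_i(\psi)| \geq 1-\theta$, then $i$ carries $l$.
\item[(T2)] If $i$ carries $l$, then some $\psi \in \cF$ has $\|x_l - \psi(\tM)\| \leq 2\delta$ and $|a_i(\psi)| \geq 1-5\theta$.
\end{enumerate}
The slack allows for finite precision. Both subroutines are implemented in Section~\ref{cost}.

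\renewcommand{\thealgorithm}{SPPA}
\begin{algorithm}[ht!]
\caption{Successive Passive Projection Algorithm}
\begin{algorithmic}[1]
\REQUIRE A matrix $\tM$ satisfying Assumption~\ref{ass}, the bounds $\rho$ and $\epsilon > 0$, and a mixing class $\cF$ (by default, $\cF = \cP$).
\ENSURE An index set $\cK$ with $\tM(:,\cK) \approx W$ up to order and signs.
\medskip
\STATE For each $i$, let $\mathcal{J}_i$ be the set of indices that $i$ does not carry.
\STATE Let $\cC = \big\{ i : \tilde{d}\big(x_i, \tM(:,\mathcal{J}_i)\big) > 2\delta \big\}$ and $\cK = \emptyset$.
\WHILE{$\max_{i \in \cC} \tilde{d}\big(x_i, \tM(:,\cK)\big) > 7\delta$}
\STATE Add to $\cK$ an index attaining this maximum.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

SPPA differs from SNPA in two ways.
\begin{enumerate}
\item[(i)] It projects onto the set of all mixtures of the extracted columns. For $\cF = \cL$, this set is the convex hull used by SNPA.
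\item[(ii)] It selects only among the candidates $\cC$. Screening is needed because the largest residual may belong to a mixed column. For linear laws this comes from near-ties, which is why $\beta(W)$ appears in Theorem~\ref{thsnpa}.
\end{enumerate}

\section{Robustness of SPPA} \label{rob}

In this section, $\cF$ is an arbitrary mixing class. Section~\ref{assdef} states the model and Section~\ref{keylem} proves the estimates on laws. Sections~\ref{noiseless} and~\ref{noisy} treat noiseless and noisy data. Section~\ref{optsec} shows that the bounds are optimal, and Section~\ref{marginsec} gives lower bounds on the margin.

\subsection{Assumptions and Definitions} \label{assdef}

\begin{assumption}[Near-Separable Mixture] \label{ass}
There are $W \in [-\rho,\rho]^{m \times r}$ and $\varphi_1, \dots, \varphi_n \in \cF$ such that $\tM = [x_1, \dots, x_n] \in [-\rho,\rho]^{m \times n}$ satisfies
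\[
\|x_i - \varphi_i(W)\| \leq \epsilon \ \text{ for all } i, \qquad \varphi_j(z) = z_j \ \text{ for } 1 \leq j \leq r .
\]
\end{assumption}

The pure columns are listed first only for convenience. The entries of $\varphi_i(W)$ lie in $[-\rho,\rho]$ by Lemma~\ref{basic} below, so clipping the data to this interval does not increase the noise. Limits of laws in $\cF$ are covered by increasing $\epsilon$ by an arbitrarily small amount.

We collect the weights in the matrix $H \in \mathbb{R}^{r \times n}$ with $H(j,i) = a_j(\varphi_i)$, and define the margin
\[
\alpha = \alpha_{\cF}(W) = \min_{1 \leq j \leq r} d(w_j, W_{-j}) .
\]
Note that $\alpha \leq K(W)$. For $\cF = \cL$, this is the parameter $\alpha(W)$ of \cite{G14} in the entrywise norm. A larger class gives a smaller margin, so $\alpha_{\cP}(W) > 0$ asks more of $W$ than is needed when the mixing is known to be linear or quadratic.

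\subsection{Key Lemmas} \label{keylem}

We first show that a law with a weight close to $\pm 1$ is close to a coordinate function, up to sign (Lemma~\ref{rigid}). We then show that only such a law can reproduce a source (Lemma~\ref{feedback}). We write $\varphi = \sum_{s \geq 1} P_s$, where $P_s$ is homogeneous of degree $s$.

\begin{lemma} \label{basic}
Every law satisfies $|\varphi(z)| \leq \|z\|$, $|P_s(z)| \leq \|z\|^s$ and $\sum_j |a_j(\varphi)| \leq 1$. Moreover,
\[
|\varphi(z) - \varphi(z')| \leq \frac{1}{\gamma} \|z - z'\| \qquad \text{for } \|z\|, \|z'\| \leq \rho .
\]
\end{lemma}
\begin{proof}
For $\|z\| = 1$, the Schwarz lemma shows that
\begin{equation} \label{slice}
f(u) = \frac{\varphi(uz)}{u} = \sum_{s \geq 1} P_s(z) u^{s-1}
\end{equation}
is bounded by one on $\mathbb{D}$. So are its coefficients. This gives the first two bounds, and taking $z_j = \pm 1$ with the sign of $a_j(\varphi)$ in $|P_1(z)| \leq 1$ gives the third. At a point of norm at most $\rho$, Cauchy's estimate on a disc of radius $\gamma$ bounds the derivative in any direction of norm one by $1/\gamma$.
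\end{proof}

\begin{lemma} \label{rigid}
Let $\varphi$ be a law with $a_j(\varphi) = \varsigma (1-t)$, where $\varsigma = \pm 1$ and $0 \leq t \leq 1$. Then $g(z) = \varphi(z) - \varsigma z_j$ satisfies
\[
|g(z) - g(z')| \leq \frac{16\, t}{\gamma^2} \|z - z'\| \qquad \text{for } \|z\|, \|z'\| \leq \rho .
\]
\end{lemma}
\begin{proof}
We use F.~Wiener's inequality \cite{Bo14}: if $\sum_{s \geq 0} c_s u^s$ is bounded by one on $\mathbb{D}$, then $|c_s| \leq 1 - |c_0|^2$ for all $s \geq 1$.

Let all coordinates of $z$ have modulus one. By Lemma~\ref{basic}, the other weights have absolute values summing to at most $t$. Hence $|P_1(z) - \varsigma z_j| \leq 2t$ and $|P_1(z)| \geq 1-2t$. Wiener's inequality applied to \eqref{slice} gives
\[
|P_s(z)| \leq 2\big(1 - |P_1(z)|\big) \leq 4t \qquad \text{for } s \geq 2 .
\]
By the maximum principle, the homogeneous part of degree $s$ of $g$ is therefore at most $4t\|z\|^s$ in modulus at every $z$. So $|g(z)| \leq 8t/\gamma$ for $\|z\| \leq 1 - \gamma/2$. Cauchy's estimate on discs of radius $\gamma/2$ completes the proof.
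\end{proof}

\begin{corollary} \label{resid}
Let $A$ and $B$ have entries in $[-\rho,\rho]$, let $\varphi \in \cF$, and let $D = \max_l d(A(:,l),B)$. Then $d(\varphi(A),B) \leq D/\gamma$. If $|a_i(\varphi)| \geq 1-5\theta$, then also
\[
d(\varphi(A),B) \leq d(A(:,i),B) + \frac{\gamma}{4} D .
\]
\end{corollary}
\begin{proof}
Let $A'$ have columns $\psi_l(B)$ with $\psi_l \in \cF$. By composition, $d(\varphi(A),B) \leq \|\varphi(A) - \varphi(A')\|$. Lemma~\ref{basic} bounds this by $\|A-A'\|/\gamma$. In the second case, Lemma~\ref{rigid} bounds it by $\|A(:,i) - A'(:,i)\| + 80\theta\gamma^{-2}\|A-A'\|$, and $80\theta\gamma^{-2} = \gamma/4$. Take the infimum over each $\psi_l$.
\end{proof}

We will use the hyperbolic distance $\varrho(v,v') = |\artanh v - \artanh v'|$. It satisfies
\begin{equation} \label{hyp}
|v-v'| \leq \varrho(v,v') \leq \frac{1}{\gamma}|v-v'| \qquad \text{on } [-\rho,\rho] .
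\end{equation}

\begin{lemma} \label{contract}
Let $\varphi$ be a law and $t = 1 - |a_j(\varphi)|$. Fix all variables except the $j$th in $[-\rho,\rho]$. Then $z_j \mapsto \varphi(z)$ maps $[-\rho,\rho]$ into itself, with Lipschitz constant at most $1 - \gamma^3 t/48$ for the distance $\varrho$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{basic}. Fix a real $z$ with $\|z\| \leq \rho$, and let $y = \varphi(z)$. In the coordinate $\artanh$, the derivative of the map at $z_j$ is
\[
\lambda = \frac{1-z_j^2}{1-y^2} \, \partial_j \varphi(z) .
\]
Let $\tau = 1 - |\lambda|$. We must show that $t \leq 48\tau/\gamma^3$.

We move $z$ to the origin with the disc automorphisms $T_v(u) = (u+v)/(1+vu)$. The function
\[
\chi(u) = T_{-y}\Big( \varphi\big(T_{z_1}(u_1), \dots, T_{z_k}(u_k)\big) \Big)
\]
is a law. Direct computation gives
\[
a_j(\chi) = \lambda, \qquad \chi(-z) = -y, \qquad \partial_j \chi(-z) = \frac{1-y^2}{1-z_j^2} \, a_j(\varphi) .
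\]
Lemma~\ref{rigid}, applied to $\chi$, yields
\[
|\partial_j \chi(-z)| \geq 1 - \frac{16\tau}{\gamma^2} \qquad \text{and} \qquad \big|\, |y| - |z_j| \,\big| \leq \frac{16\tau}{\gamma^2} .
\]
Since $1 - z_j^2 \geq \gamma$, the second bound gives $(1-y^2)/(1-z_j^2) \leq 1 + 32\tau/\gamma^3$. The first then gives
\[
1 - \frac{16\tau}{\gamma^2} \leq \Big(1 + \frac{32\tau}{\gamma^3}\Big)(1-t) \leq 1 - t + \frac{32\tau}{\gamma^3} ,
\]
so $t \leq 48\tau/\gamma^3$.
\end{proof}

The margin concerns mixtures that do not involve $w_j$ at all, whereas the columns of $\tM$ may involve $w_j$ at every order. The next lemma eliminates $w_j$ by feeding the output of a law back into its $j$th input.

\begin{lemma} \label{feedback}
For every $W \in [-\rho,\rho]^{m \times r}$, every $\varphi \in \cF$ and every $j$,
\[
\|w_j - \varphi(W)\| \geq \frac{\gamma^4}{48} \big(1 - |a_j(\varphi)|\big) \, d(w_j, W_{-j}) .
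\]
\end{lemma}
\begin{proof}
Take $j = 1$, write $z = (z_1,\zeta)$, and assume $t = 1 - |a_1(\varphi)| > 0$. Define $g_0 = 0$ and $g_{s+1}(\zeta) = \varphi(g_s(\zeta),\zeta)$. All the $g_s$ belong to $\cF$.

Let $z$ be a row of $W$. By Lemma~\ref{contract}, $g_s(\zeta)$ converges to the fixed point $v$ of $\varphi(\cdot,\zeta)$ in $[-\rho,\rho]$, and
\[
\varrho(z_1,v) \leq \varrho\big(z_1,\varphi(z)\big) + \Big(1 - \frac{\gamma^3 t}{48}\Big) \varrho(z_1,v) .
\]
With \eqref{hyp}, this gives $|z_1 - v| \leq 48\,|z_1 - \varphi(z)|/(\gamma^4 t)$. Taking the maximum over the rows,
\[
d(w_1,W_{-1}) \leq \lim_{s \to \infty} \|w_1 - g_s(W_{-1})\| \leq \frac{48}{\gamma^4 t} \|w_1 - \varphi(W)\| . \qedhere
\]
\end{proof}

\begin{corollary} \label{key}
Let Assumption~\ref{ass} hold, and let $\mu = \gamma^4\alpha/48$. For every $j \leq r$ and every $\psi \in \cF$ in $n$ variables,
\begin{equation} \label{key1}
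\|x_j - \psi(\tM)\| \geq \mu \Big( 1 - \sum_{i} |a_i(\psi)| \, |H(j,i)| \Big) - \delta .
\end{equation}
Hence, for every index set $\cI$, with the convention $\max \emptyset = 0$,
\begin{equation} \label{key2}
d\big(x_j, \tM(:,\cI)\big) \geq \mu \Big( 1 - \max_{i \in \cI} |H(j,i)| \Big) - \delta .
\end{equation}
\end{corollary}
\begin{proof}
Let $\varphi = \psi(\varphi_1, \dots, \varphi_n) \in \cF$. By the chain rule, $a_j(\varphi) = \sum_i a_i(\psi) H(j,i)$. By Lemma~\ref{basic},
\[
\|x_j - w_j\| + \|\psi(\tM) - \varphi(W)\| \leq \epsilon + \epsilon/\gamma \leq \delta .
\]
So \eqref{key1} follows from Lemma~\ref{feedback}. If $\psi$ depends only on the variables in $\cI$, its other weights vanish, and $\sum_i |a_i(\psi)| \leq 1$ gives \eqref{key2}.
\end{proof}

\subsection{Recovery in the Noiseless Case} \label{noiseless}

Without noise, a source cannot be rebuilt from columns in which it is mixed. In this sense the sources behave like the vertices of a polytope.

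\begin{theorem} \label{thnoiseless}
Let Assumption~\ref{ass} hold with $\epsilon = 0$ and $\alpha > 0$. Then $d(x_l, \tM(:,\cI)) = 0$ for all $l$ if and only if, for each $j \leq r$, some $i \in \cI$ has $\varphi_i(z) = \pm z_j$.
\end{theorem}
\begin{proof}
If $d(x_j,\tM(:,\cI)) = 0$, then \eqref{key2} gives $i \in \cI$ with $|H(j,i)| = 1$. Lemma~\ref{rigid} with $t = 0$ shows that $\varphi_i(z) = \pm z_j$. Conversely, if $\varphi_i(z) = \pm z_j$, then $u \mapsto \varphi_i(u,\dots,u)$ is in $\cF$ and maps $x_i$ to $w_j$. Composing these laws with $\varphi_l$ gives $x_l$.
\end{proof}

\subsection{Robustness of SPPA for any Mixing Class} \label{noisy}

We now assume that
\begin{equation} \label{noise}
0 < \epsilon \leq \frac{\gamma^8}{2 \cdot 10^5} \, \alpha_{\cF}(W) .
\end{equation}
We have not tried to optimize the constants. Since $\mu\theta = \gamma^7\alpha/15360$ and $5\delta \leq \gamma^7\alpha/20000$, we have
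\begin{equation} \label{consts}
\mu\theta \geq 5\delta, \qquad \mu \geq 1600\,\delta, \qquad \eta := \frac{4\delta}{\mu} = \frac{384\,\epsilon}{\gamma^5\alpha} \leq \theta .
\end{equation}
Let $V = [x_1,\dots,x_r]$. Since $\|V-W\| \leq \epsilon$, Lemma~\ref{basic} gives
\begin{equation} \label{fromV}
\|x_l - \varphi_l(V)\| \leq \delta \qquad \text{for all } l .
\end{equation}

\begin{lemma} \label{screen}
Under Assumption~\ref{ass} and \eqref{noise}, the set $\cC$ contains $1,\dots,r$. Each $i \in \cC$ carries exactly one $j \leq r$, which we call its label, and $|H(j,i)| \geq 1-\eta$ for this $j$.
\end{lemma}
\begin{proof}
Let $j \leq r$. If $|H(j,l)| \geq 1-\theta$, then $j$ carries $l$ by \eqref{fromV} and (T1). So $|H(j,l)| < 1-\theta$ for all $l \in \mathcal{J}_j$, and \eqref{key2} gives
\[
\tilde{d}\big(x_j,\tM(:,\mathcal{J}_j)\big) \geq \mu\theta - 2\delta \geq 3\delta .
\]
Hence $j \in \cC$.

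Let $i \in \cC$. If $\mathcal{J}_i$ contained $1,\dots,r$, then \eqref{fromV} would give $\tilde{d}(x_i,\tM(:,\mathcal{J}_i)) \leq 2\delta$. So $i$ carries some $j \leq r$. Let $\psi$ be given by (T2). Since $\sum_l |a_l(\psi)| \leq 1$,
\[
1 - \sum_l |a_l(\psi)|\,|H(j,l)| \;\geq\; \sum_l |a_l(\psi)| \big(1 - |H(j,l)|\big) \;\geq\; \frac{3}{4}\big(1 - |H(j,i)|\big) .
\]
By \eqref{key1}, the left-hand side is at most $3\delta/\mu$. Therefore $|H(j,i)| \geq 1-\eta > 1/2$. This can hold for only one $j$, because $\sum_j |H(j,i)| \leq 1$.
\end{proof}

\begin{theorem} \label{main}
Let $\cF$ be a mixing class, and let $\tM$ satisfy Assumption~\ref{ass} and \eqref{noise}. Then SPPA extracts exactly $r$ indices. They can be numbered $i_1,\dots,i_r$ so that, for some signs $\varsigma_j = \pm 1$,
\begin{equation} \label{err}
\max_{1 \leq j \leq r} \|x_{i_j} - \varsigma_j w_j\| \leq \frac{6145}{\gamma^7} \, \frac{K(W)}{\alpha_{\cF}(W)} \, \epsilon .
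\end{equation}
Moreover,
\begin{equation} \label{fit}
\max_{1 \leq l \leq n} d\big(x_l, \tM(:,\cK)\big) \leq \frac{10}{\gamma^2} \, \epsilon .
\end{equation}
If $W$ and $\tM$ are nonnegative, all the signs can be taken to be $+1$.
\end{theorem}
\begin{proof}
At any stage of the loop, let $B = \tM(:,\cK)$ and $D = \max_{j \leq r} d(x_j,B)$. By \eqref{fromV} and Corollary~\ref{resid},
\begin{equation} \label{all}
d(x_l,B) \leq D/\gamma + \delta \qquad \text{for all } l .
\end{equation}
Call a label \emph{used} if some index in $\cK$ has it.

\medskip \noindent \emph{Used labels have small residuals.} Let $i \in \cK$ have label $j$, and let $\psi$ be given by (T2), so that $\|x_j - \psi(\tM)\| \leq 2\delta$. Since $d(x_i,B) = 0$, Corollary~\ref{resid} and \eqref{all} give
\begin{equation} \label{used}
d(x_j,B) \leq 2\delta + \frac{\gamma}{4}\Big(\frac{D}{\gamma} + \delta\Big) \leq \frac{D}{4} + 3\delta .
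\end{equation}
Let $l \in \cC$ also have label $j$. Then $|a_j(\varphi_l)| \geq 1-\theta$ by Lemma~\ref{screen}. Applying Corollary~\ref{resid} to $\varphi_l(V)$, we get
\begin{equation} \label{used2}
\tilde{d}(x_l,B) \leq 2\delta + d(\varphi_l(V),B) \leq 2\delta + d(x_j,B) + \frac{D}{4} \leq \frac{D}{2} + 5\delta .
\end{equation}

\noindent \emph{Each step extracts a new label.} Suppose some label $j$ is unused. Every $i \in \cK$ has another label, so $|H(j,i)| \leq \eta \leq 1/2$. By \eqref{key2} and \eqref{consts}, $D \geq \mu/2 - \delta \geq 799\,\delta$. Since $1,\dots,r \in \cC$, the maximum at step~3 is at least $D-\delta$. This exceeds both $7\delta$ and $D/2 + 5\delta$. So the loop continues, and by \eqref{used2} it selects an index with an unused label.

\medskip \noindent \emph{Termination.} After $r$ steps, all labels are used. Then \eqref{used} gives $D \leq D/4 + 3\delta$, that is, $D \leq 4\delta$. By \eqref{used2}, the maximum at step~3 is at most $7\delta$, and the loop stops. By \eqref{all}, every residual is at most $5\delta/\gamma$, which is \eqref{fit}.

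\medskip \noindent \emph{Error.} Let $i_j \in \cK$ have label $j$, and let $\varsigma_j$ be the sign of $H(j,i_j)$. Lemma~\ref{rigid} with $z' = 0$ gives
\[
\|x_{i_j} - \varsigma_j w_j\| \leq \epsilon + \frac{16\,\eta}{\gamma^2} K(W) = \epsilon + \frac{6144\,K(W)}{\gamma^7\alpha}\,\epsilon .
\]
Since $\alpha \leq K(W)$, this proves \eqref{err}. Finally, $\|x-w\| \leq \|x+w\|$ for nonnegative $x$ and $w$.
\end{proof}

\subsection{Optimality of the Bounds} \label{optsec}

For fixed $\rho$, neither \eqref{noise} nor \eqref{err} can be improved by more than a constant, by any algorithm.

\begin{theorem} \label{optimal}
Let $\cF$ be a mixing class containing $\cL$.
\begin{enumerate}
\item[(a)] Let $r \geq 2$ and $\epsilon > \alpha_{\cF}(W)$. Up to the order of its columns, $\tM = W$ satisfies Assumption~\ref{ass} both with $r$ sources and with $r-1$ sources. In both cases the margin is at least $\alpha_{\cF}(W)$.
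\item[(b)] Let $0 < \epsilon \leq a \leq K/2 \leq \rho/2$. Up to the order of its columns, some $\tM$ satisfies Assumption~\ref{ass} for two source matrices $W$ and $W'$, both with largest entry $K$ and margin in $[a/2,a]$. Every estimate has error at least $\epsilon K/(8a)$ on one of them, even up to order and signs.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Choose $j$ with $d(w_j,W_{-j}) < \epsilon$ and take $W_{-j}$ as the sources. Removing a column does not decrease the margin.

(b) Let $t = \epsilon/(2a)$, $w_1 = (K,0)^T$, $w_2 = (K/2,a)^T$ and $w_2' = (1-t)w_2$. Take $W = [w_1,w_2]$, $W' = [w_1,w_2']$ and $\tM = [w_1,w_2,w_2']$. Then $\tM$ is an exact linear mixture of $W$. It is also within $\epsilon$ of a linear mixture of $W'$, because
\[
w_2 - (1-t)w_2' - t(1-t/2)w_1 = \big(0,\ (2t-t^2)a\big)^T .
\]
Every mixture of $w_1$ has second entry zero. By Lemma~\ref{basic}, every mixture of $w_2$ or of $w_2'$ has first entry at most $K/2$. Using multiples of $w_1$ to match the first entries, we get $\alpha_{\cF}(W) = a$ and $\alpha_{\cF}(W') = (1-t)a$. Up to order and signs, the distance between $W$ and $W'$ is $tK/2 = \epsilon K/(4a)$. The triangle inequality concludes.
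\end{proof}

\subsection{Size of the Margin} \label{marginsec}

Since $\cP$ has infinitely many parameters, one may fear that every source is a passive mixture of the others. The next two results show otherwise, for any mixing class. The first applies when each source has a feature, such as an absorption line, across which it varies more than every other source.

\begin{lemma} \label{twobands}
Let $W \in [-\rho,\rho]^{m \times r}$ with $r \geq 2$. Suppose that for each $j$ there are bands $l$ and $l'$ with
\[
\varrho\big(W(l,j),W(l',j)\big) \geq g + \max_{k \neq j} \varrho\big(W(l,k),W(l',k)\big) .
\]
Then $\alpha_{\cF}(W) \geq \gamma g/2$.
\end{lemma}
\begin{proof}
The law $\chi$ in the proof of Lemma~\ref{contract} satisfies $|\chi(u)| \leq \|u\|$. This is the Schwarz--Pick inequality $\varrho(\varphi(z),\varphi(z')) \leq \max_k \varrho(z_k,z_k')$. Hence $w_j$ and $\varphi(W_{-j})$ are at hyperbolic distance at least $g/2$ in band $l$ or in band $l'$. Now use \eqref{hyp}.
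\end{proof}

For example, let $m \geq 4$ be even. For each pair $l \leq m/2 < l'$, take a source equal to $\rho$ in band $l$, to $0$ in band $l'$, and to $\rho/2$ elsewhere. These $r = m^2/4$ sources have margin at least $\gamma\rho/4$.

The second result applies to arbitrary spectra after a random perturbation of size $\sigma$.

\begin{theorem} \label{smoothed}
Let the entries of $W$ be independent, with values in $[-\rho,\rho]$ and densities at most $1/\sigma$. Let $\nu \geq 1$ be an integer with $\rho^{\nu+1} \leq \gamma\sigma/8$, and let $R = \binom{r-1+\nu}{\nu}$. If $m \geq 30R$, then $\alpha_{\cF}(W) \geq \sigma/8$ with probability at least $1 - re^{-m/8}$.
\end{theorem}
\begin{proof}
Fix $j$ and condition on $W_{-j}$. The vectors $P(W_{-j})$, with $P$ a polynomial of degree at most $\nu$, form a subspace $S$ of dimension at most $R$. By Lemma~\ref{basic}, truncating a law at degree $\nu$ changes its values by at most $\rho^{\nu+1}/\gamma \leq \sigma/8$. So if $d(w_j,W_{-j}) < \sigma/8$, then some $p \in S$ has $\|w_j - p\| \leq \sigma/4$.

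Let $c_l$ be a median of $W(l,j)$. By the usual bound on the number of cells of a hyperplane arrangement, the set $\{l : p_l \geq c_l\}$ takes at most $(em/R)^R$ values as $p$ ranges over $S$. For a given value, we need $W(l,j) \geq c_l - \sigma/4$ for $l$ in the set, and $W(l,j) \leq c_l + \sigma/4$ for the other $l$. This has probability at most $(3/4)^m$. For $m \geq 30R$, we have $(em/R)^R (3/4)^m \leq e^{-m/8}$. A union bound over $j$ concludes.
\end{proof}

\section{Computational Cost} \label{cost}

SPPA makes $\mathcal{O}(n^2)$ calls to its subroutines. In this section, $\tM$, $\rho$ and $\epsilon$ are rational, and polynomial means polynomial in their total bit length.

\subsection{Polynomial Time for Passive Laws}

Projecting onto the passive mixtures of a matrix $A$ is an optimization over networks of unbounded size. It is also an interpolation problem whose nodes are the rows of $A$, and Agler's theorem expresses its solvability as a linear matrix inequality \cite{Ag90, BT98, AM02}. That inequality need not be strictly feasible, so we regularize it. The proof below is the standard `lurking isometry' argument of these references, with an error term.

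Let $A \in (-1,1)^{m' \times k}$ have rows $z^1,\dots,z^{m'}$, and let $z^0 = 0$. Define matrices indexed by $0 \leq l,l' \leq m'$ by $E_j(l,l') = 1 - z_j^l z_j^{l'}$ and $I_0 = \diag(0,1,\dots,1)$. For $0 < \omega \leq 1$, consider the following constraints on $v = (v_0,\dots,v_{m'})$ and $\Gamma_1,\dots,\Gamma_k$:
\begin{equation} \label{lmi}
v_0 = 0, \qquad \Gamma_j \succeq 0 \ \text{ for all } j, \qquad \mathbf{1}\mathbf{1}^T + \omega^2 I_0 - \sum_{j=1}^k E_j \circ \Gamma_j \succeq vv^T .
\end{equation}
By a Schur complement, these are linear matrix inequalities.

\begin{lemma} \label{pick}
For every $\varphi \in \cP$, the vector with entries $v_l = \varphi(z^l)$ is feasible for \eqref{lmi}. Conversely, for every feasible $v$, there is $\varphi \in \cP$ with $|v_l - \varphi(z^l)| \leq \omega$ for all $l$.
\end{lemma}
\begin{proof}
Let $\varphi$ be given by \eqref{passive}, let $Z_l$ be the matrix $Z$ at $z^l$, and let $q_l = (I - GZ_l)^{-1}c$. Then $U(1, Z_l q_l) = (v_l, q_l)$. Since $U$ is a contraction, the Gram matrices of these two families satisfy
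\[
\big[\, 1 + (Z_l q_l)^T (Z_{l'} q_{l'}) \,\big]_{l,l'} \succeq \big[\, v_l v_{l'} + q_l^T q_{l'} \,\big]_{l,l'} .
\]
With $\Gamma_j(l,l') = \sum_{i : k_i = j} q_l(i) q_{l'}(i)$, this is \eqref{lmi} without the term $\omega^2 I_0$.

Conversely, let $(v,\Gamma_1,\dots,\Gamma_k)$ be feasible. Write $\Gamma_j(l,l') = q_{l,j}^T q_{l',j}$ and $q_l = (q_{l,1},\dots,q_{l,k})$, and let $Z_l$ multiply the $j$th block by $z_j^l$. Let $\xi_l = (1, Z_l q_l, \omega e_l)$, where $e_l \in \mathbb{R}^{m'}$ and $e_0 = 0$. Then \eqref{lmi} says that the Gram matrix of the $\xi_l$ dominates that of the $(v_l,q_l)$. Hence $\xi_l \mapsto (v_l,q_l)$ extends to a linear contraction $\hat{U}$.

Since $\xi_0 = (1,0,0)$ and $v_0 = 0$, the top left entry of $\hat{U}$ is zero. Deleting its last $m'$ columns leaves a square contraction $U$, which defines a passive law $\varphi$. For each $l$, there is $q_l'$ with $\hat{U}(1, Z_l q_l', 0) = (\varphi(z^l), q_l')$. Subtracting, with $f = q_l - q_l'$, we get
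\[
\hat{U}(0, Z_l f, \omega e_l) = \big(v_l - \varphi(z^l),\ f\big) .
\]
Therefore $|v_l - \varphi(z^l)|^2 + \|f\|_2^2 \leq \|Z_l f\|_2^2 + \omega^2 \leq \|f\|_2^2 + \omega^2$.
\end{proof}

\begin{theorem} \label{polytime}
For $\cF = \cP$, under the assumptions of Theorem~\ref{main}, SPPA runs in deterministic polynomial time. It solves $\mathcal{O}(n^2)$ semidefinite programs, each with at most $n$ matrix variables of order at most $m+2$.
\end{theorem}
\begin{proof}
Let $\omega = \min(\delta/3, \theta/18)$. We use \eqref{lmi} with $\|A\| \leq \max(\rho, 1/3)$.

\medskip \noindent \emph{Solving the programs.} The diagonal of \eqref{lmi} gives $v_l^2 \leq 2$ and $\Gamma_j(l,l) \leq 4/\gamma$, so the feasible set is bounded. For any vector $u$, the Cauchy--Schwarz inequality applied to $u_0 = \mathbf{1}^T u - \sum_{l \geq 1} u_l$ shows that
\[
\mathbf{1}\mathbf{1}^T + \omega^2 I_0 \succeq \lambda I, \qquad \lambda = \frac{\omega^2}{m'+2} .
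\]
So, after eliminating $v_0$, the feasible set contains a ball of radius $\lambda/\mathrm{poly}(k,m')$ around the point $v = 0$, $\Gamma_j = \frac{\lambda}{2k} I$. The ellipsoid method \cite{GLS88} therefore computes the minimum of each objective below to within $\omega$, in polynomial time.

\medskip \noindent \emph{Residuals.} Take $A = B$ and minimize $\|x - v(1{:}m)\|$. By Lemma~\ref{pick}, the computed value is within $2\omega \leq \delta$ of $d(x,B)$.

\medskip \noindent \emph{Deciding whether $i$ carries $l$.} We measure the weight with an artificial band. For a law $\psi$, the function $f(u) = \psi(ue_i)/u$ is bounded by one on $\mathbb{D}$, and $f(0) = a_i(\psi)$. For $\{u,u'\} = \{0,1/3\}$, the Schwarz--Pick lemma gives $|f(u')| \leq (3|f(u)|+1)/(3+|f(u)|)$, and hence
\begin{equation} \label{harnack}
1 - |f(u)| \leq 2\big(1 - |f(u')|\big) .
\end{equation}
Let $A$ be $\tM$ with the additional row $e_i^T/3$. For each $\varsigma = \pm 1$, minimize
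\[
\max\Big( \|x_l - v(1{:}m)\| - \delta, \ \ \tfrac{1}{3}(1-2\theta) - \varsigma v_{m+1} \Big)
\]
subject to \eqref{lmi}. Declare that $i$ carries $l$ if one of the two computed values is at most $\omega$.

If $\psi$ is as in (T1), then \eqref{harnack} gives $|\psi(e_i/3)| \geq (1-2\theta)/3$. So one minimum is nonpositive, and $i$ carries $l$. Conversely, if $i$ carries $l$, then one minimum is at most $2\omega$. Lemma~\ref{pick} gives $\psi \in \cP$ with
\[
\|x_l - \psi(\tM)\| \leq \delta + 3\omega \leq 2\delta \qquad \text{and} \qquad 1 - |f(1/3)| \leq 2\theta + 9\omega .
\]
By \eqref{harnack}, $1 - |a_i(\psi)| \leq 4\theta + 18\omega \leq 5\theta$. This is (T2).
\end{proof}

\subsection{Choice of the Class $\cF$} \label{choice}

If the laws are known to lie in $\cM$, one may prefer to run SPPA with $\cF = \cM$, because $\alpha_{\cM}(W) \geq \alpha_{\cP}(W)$. We now determine the cost of this weaker assumption. The exponential time hypothesis (ETH) states that 3-SAT on $N$ variables cannot be solved in time $2^{o(N)}$. Its strong form (SETH) states that no $c < 1$ allows $q$-SAT to be solved in time $\mathcal{O}(2^{cN})$ for every $q$ \cite{IP01}. Our reduction uses the standard splitting of the variables into groups \cite{PW10}.

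\begin{theorem} \label{hard}
Fix a rational $\rho \in (0,1)$, let $\cF = \cM$, and let $\ell = \log(1/\epsilon)/\log(1/\rho)$. Consider inputs satisfying Assumption~\ref{ass} and \eqref{noise}.
\begin{enumerate}
\item[(a)] SPPA can be implemented in time $n^{\ell}$ times a polynomial.
\item[(b)] If, for some $c < 1$, an algorithm finds $r$ in time $n^{c\ell}$ times a polynomial, then SETH is false. If an algorithm finds $r$ in time polynomial in the input length and in $1/\epsilon$, then ETH is false.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\nu = \lceil \ell \rceil$. Dropping the monomials of degree above $\nu$ from a law in $\cM$ preserves its weights, and changes its values by at most $\rho^{\nu+1} \leq \delta$. So it suffices to compute the residuals over laws of degree at most $\nu$, and to test whether such a law has error at most $2\delta$ and $i$th weight at least $1-\theta$. These are linear programs with $\mathcal{O}(\nu n^\nu)$ nonnegative variables and $\mathcal{O}(m)$ other constraints. The ellipsoid method solves their duals with polynomially many scans of the monomials \cite{GLS88}.

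(b) Take a $q$-CNF formula on $N = \nu^2$ variables, with $\nu \geq 2$ and $N^{\mathcal{O}(q)}$ clauses. Split the variables into $\nu$ groups of size $\nu$. We use a band numbered $0$, and one band for each clause, each group and each literal. Let $B$ have one column for each group $g$ and each assignment $s$ of its variables. This column has entries in $\{0,\rho\}$, and it equals $\rho$ exactly in
\begin{itemize}
\item band $0$,
\item the bands of the clauses that $s$ does not satisfy,
\item the bands of the groups other than $g$, and
\item the bands of the $\nu$ literals that $s$ makes true.
\end{itemize}
Let $x$ equal $\rho^\nu$ in band $0$ and zero elsewhere, and let $\tM = [B,x]$. Thus $n = \nu 2^\nu + 1$.

Fix a column of $B$, and sum the entries in its $\nu$ literal bands. The sum is $\nu\rho$ for this column. It is at most $(\nu-1)\rho$ for every other column of $\tM$, and hence for every product of other columns. So each column of $B$ has residual at least $\rho/\nu$ with respect to the other columns of $\tM$.

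If the formula is satisfiable, then $x$ is the product of the $\nu$ columns describing a satisfying assignment. So $\tM$ is a noiseless mixture of the $n-1$ sources $B$.

Suppose that the formula is unsatisfiable. Let $u$ equal $1$ in band $0$, $-1$ in the clause and group bands, and $0$ elsewhere. A product $y$ of $k$ columns of $B$ has entries in $\{0,\rho^k\}$. If $k \leq \nu$ and $y$ vanished in all clause and group bands, it would have exactly one factor from each group, and these factors would satisfy the formula. Hence $u^T y \leq 0$ for $k \leq \nu$, while $u^T y \leq \rho^{\nu+1}$ for $k > \nu$. Since $u^T x = \rho^\nu$, we get $d(x,B) \geq \gamma\rho^\nu/m$. In this case we take all $n$ columns as sources.

In both cases the margin is at least $\gamma\rho^\nu/m$, so \eqref{noise} holds with $\epsilon = \gamma^9\rho^\nu/(2 \cdot 10^5 m)$. The value of $r$ decides satisfiability. Here $\ell = \nu + \mathcal{O}(\log N)$ and $\log_2 n = \nu + \mathcal{O}(\log N)$. The two running times in the statement are therefore $2^{cN + o(N)}$ and $2^{\mathcal{O}(\sqrt{N})}$.
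\end{proof}

\section{Conclusion and Further Research}

With pure pixels, blind source separation does not require a mixing model. For arbitrary unknown passive laws, the sources can be recovered in polynomial time under the necessary condition $\alpha_{\cP}(W) > 0$, with noise tolerance and error of optimal order. The size of the class is what makes this possible: its mixtures have a compact semidefinite description, while the problem for the smaller class $\cM$ has no polynomial-time algorithm under ETH.

These results are theoretical. We have not tested SPPA numerically, our constants are large, and $\mathcal{O}(n^2)$ semidefinite programs are too many for a full image. The main open question is whether the same guarantee can be obtained at a cost linear in $n$, like that of SNPA. It would also be useful to find the correct dependence on $1-\rho$, and the number of bands really needed in Theorem~\ref{smoothed}.

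\appendix

\section{Properties and Examples of Passive Laws} \label{appA}

The facts in this appendix are classical in network theory. We include the short proofs.

\paragraph{Passive functions are laws.} The function \eqref{passive} is holomorphic on $\mathbb{D}^k$, has real coefficients and vanishes at the origin. With $u = 1$ in \eqref{network}, we have $|y|^2 + \|q\|_2^2 \leq 1 + \|Zq\|_2^2$. So $|\varphi(z)| \leq 1$.

\paragraph{Composition.} To realize $\psi(\varphi_1,\dots,\varphi_n)$, replace the $i$th scatterer of the network of $\psi$ by a copy of the network of $\varphi_{k_i}$. This copy is described by $(p_i, q_i') = U_i(q_i, p_i')$. Since the top left entries are zero, $p'$ determines $p$ and $y$, and then $(u,p')$ determines $q$ and $q'$. Adding the inequalities
\[
|y|^2 + \|q\|_2^2 \leq |u|^2 + \|p\|_2^2 \qquad \text{and} \qquad \|p\|_2^2 + \|q'\|_2^2 \leq \|q\|_2^2 + \|p'\|_2^2
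\]
shows that the linear map $(u,p') \mapsto (y,q')$ is a contraction. Its top left entry is zero. When the inner scatterers are set to $z$, we have $p_i = \varphi_{k_i}(z) q_i$, so this network realizes the composition.

\paragraph{Polynomials.} The linear function $\sum_j h_j z_j$ with $\sum_j |h_j| \leq 1$ is realized by $G = 0$, $c_j = \sqrt{|h_j|}$ and $b_j = \mathrm{sign}(h_j) c_j$. In particular, $\cP$ is a mixing class. The product $z_1 z_2$ is realized by the permutation $y = p_1$, $q_1 = p_2$, $q_2 = u$. By composition, every polynomial without constant term whose coefficients have absolute values summing to at most one is passive.

\paragraph{Resistor networks.} Consider a connected network with two terminals, in which each edge has conductance proportional to one of $\sigma_1,\dots,\sigma_k > 0$. Let $F(\sigma)$ be its effective conductance, normalized by $F(\mathbf{1}) = 1$. Add an outer edge joining the terminals. Rescale the voltage $v$ and the current $\iota$ of each edge by reciprocal factors, so that $\iota = \sigma_j v$ on the inner edges of type $j$ and $\iota = -Fv$ on the outer edge.

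The vectors $v$ and $\iota$ allowed by Kirchhoff's laws form two complementary orthogonal subspaces. Hence $U : v - \iota \mapsto v + \iota$ is an orthogonal matrix. Writing $(u,p) = v - \iota$ and $(y,q) = v + \iota$, we obtain \eqref{network} with
\[
z_j = \frac{1-\sigma_j}{1+\sigma_j} \qquad \text{and} \qquad \frac{y}{u} = \frac{1-F(\sigma)}{1+F(\sigma)} .
\]
Taking $\sigma = \mathbf{1}$ shows that the top left entry of $U$ is zero.

\end{document}
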